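# The Price of Collusion in Truthful Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of Generalized Linear Models (GLMs) from $n$ agents whose responses are private and cannot be verified. Known mechanisms for this problem are private, accurate and have a vanishing budget, but they only address agents who lie alone. We determine the cost of deterring small coalitions that pool their data and share their payments. Let $\kappa$ be the privacy cost of an agent, so that deterring single agents costs $\Theta(n\kappa)$.

In the first part, we prove that every mechanism resisting coalitions of polylogarithmic size needs a budget of $\tilde\Omega(n^2\kappa)$. This holds for linear, logistic and Poisson regression with bounded covariates. In the second part, we construct a jointly differentially private mechanism with budget $\tilde O(n^2\kappa)$ and nearly optimal error. For logistic regression with a categorical covariate, the optimal budget is $\Theta(n^2\kappa)$ already for pairs, and the equilibrium is exact.

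It follows that if $\varepsilon$-privacy costs an agent $\varepsilon^\alpha$, the optimal budget for squared error $n^{-r}$ is $\tilde\Theta(n^{2-\alpha+\alpha r/2})$. A vanishing budget survives collusion if and only if $\alpha>2$.

## 1 Introduction

An analyst who fits a GLM to sensitive data must protect the agents' privacy and pay them in a way that makes honest reporting worthwhile. Qiu, Liu and Wang [17] proposed mechanisms for this task with five guarantees: privacy, accuracy, approximate truthfulness, individual rationality, and a total budget that tends to zero. Their results assume that an agent's cost in an $\varepsilon$-private mechanism is of order at most $\varepsilon^4$, or $\varepsilon^9$ for heavy-tailed covariates. Earlier work on linear regression used $\varepsilon^2$ [4].

We ask how far the truthfulness guarantee can be improved while the other four are kept. It has two limitations. First, its slack includes the whole privacy cost, so an agent may still prefer to withhold her response. Second, it assumes that no agent sees another agent's data. An agent who sees a few other records can imitate an honest report without using her own response. We remove both limitations and show that doing so multiplies the optimal budget by $n$, up to logarithms. Our contributions are as follows.

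- In the first part we prove lower bounds. Suppose that no coalition of polylogarithmic size can gain more than half of one agent's privacy cost $\kappa$. Then the budget is $\tilde\Omega(n^2\kappa)$ (Theorem 1). This holds for every model, design and prior satisfying Assumption 1, and for every mechanism, private or not. For logistic regression with a categorical covariate, pairs force a budget of $\Omega(n^2\kappa)$ (Theorem 2).

- In the second part we give a matching mechanism. For coalitions of polylogarithmic size and $n\varepsilon\ge\mathrm{polylog}(n)$, it has the following properties (Theorems 3–5).
  1. It is $\varepsilon$-jointly differentially private.
  2. Its squared error is $O(1/n+\log^2 n/(n\varepsilon)^2)$.
  3. No coalition gains more than $o(\kappa)$, counting the privacy costs that it saves.
  4. Every agent is paid at least her privacy cost.
  5. Its budget is $\tilde O(n^2\kappa)$ on every dataset.

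Together these give the optimal tradeoff between budget and accuracy (Corollary 1). With the cost $\varepsilon^2$, every consistent private mechanism that resists pairs has a diverging budget. The exponent $4$ used in [17] turns out to be the smallest one for which the budget can vanish at every error rate $n^{-r}$ with $r<1$. Proofs are in the Appendix.

## 2 Related work

Peer prediction [14] pays an agent according to how well her report predicts the other reports. It was combined with joint differential privacy for binary surveys in [5], for linear regression in [4], for GLMs in [17] and for sparse regression in [20]. These papers consider unilateral deviations only.

The closest work on collusion is by Jurca and Faltings [10]. For binary signals and finitely many states, they compute by linear programming payments that resist a coalition of known size with side payments, and they study the cost numerically. Han et al. [6] find the coalition sizes tolerated by the classical mechanism when colluders do not share their signals. Zhao et al. [19] handle side payments between agents who do not pool their beliefs, and leave the pooled case open. Collusion when the outcome can be verified is studied in [3, 16]. We know of no earlier superlinear lower bound on the budget for this problem, and of no private mechanism that resists coalitions which pool their data.

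Several of our tools have earlier sources. Forging a sample from other samples is the subject of Bernoulli factories [15] and sample amplification [1]. Our forgery combines the classical one-step estimator with a Taylor expansion on independent blocks, as in [13]. The quadratic loss that our payments induce resembles score matching [8]. Lemma 4 uses the norming set argument of [9].

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum over the parameter set. The constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on the objects in Assumption 1, including the dimension $d$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\log^{C}n$. A quantity is *negligible* if it is $n^{-\omega(1)}$ uniformly in its arguments. We assume throughout that $n$ is sufficiently large.

### 3.1 Problem Setting

A parameter $\theta$ is drawn from a prior $p$. Given $\theta$, the records $D_i=(x_i,y_i)$, $i\in[n]$, are i.i.d. with law $P_\theta$. Here $x_i\sim\mathcal F$, and $y_i$ has density
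$$p_\theta(y|x)=\exp\{y\langle x,\theta\rangle-A(\langle x,\theta\rangle)\}$$
with respect to a probability measure $\nu$ on $\mathbb R$. A known scale parameter can be absorbed into $y$.

**Assumption 1.** The objects $\nu,\mathcal F,p$ are common knowledge and satisfy the following.

- (a) $\nu$ is not a point mass, and $A(u)=\log\int e^{uy}\nu(dy)$ is finite for all real $u$.
- (b) The support $\mathcal X$ of $\mathcal F$ is compact, spans $\mathbb R^d$ and does not contain $0$.
- (c) $p$ is a positive Lipschitz density on the closed unit ball $\Theta\subset\mathbb R^d$.

Part (a) covers Gaussian linear, logistic and Poisson regression. An intercept ensures that $0\notin\mathcal X$. The parameter is bounded, as in [17], and rescaling the covariates makes the radius one.

Agent $i$ reports $\hat D_i=(x_i,\hat y_i)$, so she can falsify only her response. A mechanism maps the reports to a public estimate $\bar\theta$ and payments $\pi_i\ge0$. We write $\pi_i(\hat D)$ for the payment averaged over the mechanism's coins.

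The score, the mean map and the Fisher information are
$$s_\theta(x,y)=x\big(y-A'(\langle x,\theta\rangle)\big),\qquad \mu(\theta)=\mathbb E_\theta[xy],\qquad I(\theta)=\nabla\mu(\theta).$$
On $\Theta$ the eigenvalues of $I(\theta)$ lie in $[c,C]$, so $\mu$ is bi-Lipschitz.

Let $M=\log n$, or $M=1$ if the responses lie in $\{0,1\}$. The *truncated model* is the GLM obtained by conditioning $\nu$ on $[-M,M]$. It differs negligibly from the original model (Lemma 6). Lemmas 1–5 and the quantities used by our mechanism refer to the truncated model. The theorems refer to the original one.

### 3.2 Differential Privacy

**Definition 1 ([11]).** A mechanism is *$\varepsilon$-jointly differentially private* ($\varepsilon$-JDP) if, for every $i$, changing $\hat D_i$ changes the probability of any event concerning $(\bar\theta,\pi_{-i})$ by a factor of at most $e^\varepsilon$.

We always take $0<\varepsilon\le1$.

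### 3.3 Utilities of Agents

An agent's utility is her payment minus her privacy cost. As in [17], this cost is at most $c_iF(\varepsilon)$, and the mechanism must serve all agents whose coefficient $c_i$ is at most a threshold $\tau$. We put $\kappa=\tau F(\varepsilon)$. An agent avoids her privacy cost if her response is not used at all.

**Definition 2 (Deviation).** A *deviation* of a coalition $K\subseteq[n]$ consists of a possibly empty set $J\subseteq K$ of *silent* members and a randomized map from $(x_K,y_{K\setminus J})$ to reports $\hat y_K$.

### 3.4 Truthful Mechanisms

**Definition 3.** A mechanism is *$(k,\eta)$-truthful* if for every coalition $K$ with $|K|\le k$, every $x_K$ and every deviation,
$$\mathbb E\Big[\sum_{i\in K}\pi_i(\hat D_K,D_{-K})\,\Big|\,x_K\Big]+\kappa|J|\ \le\ \mathbb E\Big[\sum_{i\in K}\pi_i(D)\,\Big|\,x_K\Big]+\eta .$$

A flat payment is $(1,\kappa)$-truthful, so the case of interest is $\eta<\kappa$.

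**Definition 4.** A mechanism is *$\rho$-accurate* if $\mathbb E_\theta\|\bar\theta-\theta\|^2\le\rho$ for all $\theta\in\Theta$ under truthful reporting. Its *budget* is $\mathcal B=\sup_{\hat D}\sum_i\pi_i(\hat D)$. Its *expected budget* is $\bar{\mathcal B}=\mathbb E\sum_i\pi_i(D)\le\mathcal B$.

The definition of a small budget in [17] is also required on every dataset, and so corresponds to $\mathcal B$.

**Remark (single agents).** For $k=1$ and $n\varepsilon/M\to\infty$, the optimal budget with $\eta=0$ is $\Theta(n\kappa)$, by the method of [5]. The lower bound holds because payments are nonnegative. For the upper bound, split the agents into two halves. Pay agent $i$ the amount $C\kappa(4-\|\omega-\mathbb E[\omega|\hat D_i]\|^2)$, where $\omega\in\Theta$ is a consistent private estimate from the other half. Truth maximizes the expected payment. Silence loses at least $C\kappa$ times the variance of $\mathbb E[\omega|D_i]$ given $x_i$. This variance converges to that of $\mathbb E[\theta|D_i]$, which is bounded below on $\mathcal X$.

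## 4 Lower Bounds for Generalized Linear Models

### 4.1 Main Idea

Suppose that an agent could see all other records. She could then draw her report from the predictive distribution of her response. The law of the reports would not change, so she would keep her payment and save $\kappa$.

We show that $\mathrm{polylog}(n)$ random peers are almost as useful as the whole population. It is not enough for the forged response to have the right distribution given $\theta$. Its correlation with the peers would typically move the law of the reports by about $n^{-1/2}$. We therefore arrange for this correlation to be bilinear in the scores. The leading change in the law is then a derivative with respect to $\theta$, and integration against the prior reduces it to $\tilde O(1/n)$. A change this small can outweigh $\kappa$ only if individual payments are of order $n\kappa$.

The integration by parts leaves a term on the boundary of $\Theta$. We give it a favorable sign by adding truthful bystanders to the coalition and pushing the forged response slightly outward.

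### 4.2 Theoretical Analysis

**Lemma 1 (Forgery).** Let $\delta=\log^{-4}n$. For some $k_0=\Theta(\log^{13}n)$ there are two conditional densities $f_\pm(y_0\,|\,x_0,z_1,\dots,z_{k_0-1})$, not depending on $\theta$, with the following property. For every $\theta\in\Theta$ there are functions $\varrho_\pm(z_0,\dots,z_{k_0-1})\in[0,2]$, where $z_0=(x_0,y_0)$, such that $\varrho_\pm\,p_\theta(y_0|x_0)\le f_\pm$. Let $\varrho=(\varrho_++\varrho_-)/2$, and let $Z_0,\dots,Z_{k_0-1}$ be i.i.d. from $P_\theta$. Then, up to negligible errors,

- (i) $\mathbb E[\varrho_\pm\,|\,Z_j=z,Z_{j'}=z']=1$ for $1\le j<j'$;
- (ii) $\mathbb E[\varrho_\pm\,|\,Z_0=z]=1\pm\delta\langle\theta,s_\theta(z)\rangle$;
- (iii) $\sum_{j\ge1}\big(\mathbb E[\varrho\,|\,Z_0=z,Z_j=z']-1\big)=s_\theta(z)^TI(\theta)^{-1}s_\theta(z')$.

**Theorem 1 (Budget lower bound).** If $k\ge C\log^{13}n$, every $(k,\eta)$-truthful mechanism satisfies
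$$\kappa-\eta\ \le\ \frac{C\log^{41}n}{n^2}\,\bar{\mathcal B}+n^{-\omega(1)}\,\mathcal B .$$
In particular, $\eta\le\kappa/2$ implies $\mathcal B=\tilde\Omega(n^2\kappa)$. If in addition $\mathcal B\le n^{O(1)}\kappa$, then $\bar{\mathcal B}=\tilde\Omega(n^2\kappa)$ as well.

We have not optimized the powers of $\log n$. The next theorem uses a simpler deviation, in which one agent copies another, and loses no logarithms.

**Theorem 2 (Pairs).** Consider a $(2,\eta)$-truthful mechanism.

- (a) If the responses lie in $\{0,1\}$ and $\mathcal X$ is a basis of $\mathbb R^d$, then $\mathcal B\ge cn^2(\kappa-\eta)$.
- (b) In any model, if the mechanism is $\varepsilon$-JDP, then $\bar{\mathcal B}\ge n(\kappa-\eta)/(4\sinh\varepsilon)$.

**Remark.** Each deviation in these proofs has a single silent member, who shows her response to nobody. The other members may have $c_i=0$. Hence the bounds persist in models where sharing or reusing a response raises its owner's privacy cost in proportion to $c_i$. Theorem 1 makes no privacy assumption, so it also covers the random and approximate versions of JDP used in [17, 20].

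## 5 A Matching Mechanism

### 5.1 Main Idea

The responses enter the likelihood of $\theta$ only through $\sum_ix_iy_i$. We let the analyst buy this statistic, suitably centered, at a common price per unit. Suppose that a coalition holds $S$ units and reports $\hat S$. If its expected price is proportional to $2S-\hat S$, its revenue is proportional to $S^2-(\hat S-S)^2$, which is largest at the truth.

The term $2S$ can be obtained from the coalition's beliefs, because $S$ is a derivative of its log-likelihood. The term $-\hat S$ is harder, since a larger aggregate can usually be explained by a different $\theta$. This explanation is not available at an extreme point of $\mu(\Theta)$. We therefore raise a noisy alarm when the aggregate appears to exceed such a point, and lower the price sharply when it does.

The alarm also has a large expected value that depends on the coalition's beliefs. We cancel this value with a bet on a second estimate. That estimate is much more private than the alarm, so the coalition cannot influence it appreciably.

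The construction has one large parameter $N$. We assume
$$N\ge C(k\log n)^2,\qquad n\varepsilon\ge N^{C},\tag{1}$$
and set $H=N^{4d+24}$, $t=H/n$ and $t_0=N^4/n$. By the *finite case* we mean binary responses, finite $\mathcal X$ and fixed $k$. In that case the first condition in (1) is replaced by the requirement that $N$ be a sufficiently large constant.

Let $\tilde y_i$ be the report $\hat y_i$ clipped to $[-M,M]$, and let $\tau_x=\max_{\mathcal X}\|x\|$. For a privacy level $e>0$, define
$$\mathrm{Est}_e\in\arg\min_{\vartheta\in\Theta}\Big\|n\mu(\vartheta)-\sum_ix_i\tilde y_i-\xi\Big\|,$$
where $\xi$ has density proportional to $\exp(-e\|\xi\|/(2\tau_xM))$.

### 5.2 Theoretical Analysis

The first lemma provides the extreme points.

**Lemma 2 (Extreme points).** There are $\theta_1,\dots,\theta_d\in\Theta$ and vectors $u_1,\dots,u_d$ of norm at most $2$ such that $\sum_a\langle u_a,v\rangle^2\ge\|v\|^2/4$ for all $v\in\mathbb R^d$. Moreover, $h_a(\theta):=\langle u_a,\mu(\theta_a)-\mu(\theta)\rangle$ satisfies
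$$c\|\theta-\theta_a\|^2\le h_a(\theta)\le C\|\theta-\theta_a\|\qquad(\theta\in\Theta).$$

Put $g_a(x,y)=\langle u_a,s_{\theta_a}(x,y)\rangle$, so that $\mathbb E_\theta g_a=-h_a(\theta)\le0$. For a coalition of size at most $k$ with data $D_K$, let $L$ be the density of its posterior with respect to the prior.

**Lemma 3 (Posteriors).** We have $\|\nabla\log L\|_\infty\le N$ and $\|L\|_\infty\le CN^d$. There is a finite-dimensional space $\mathcal V$ of smooth functions on $\Theta$ such that $\|\nabla Q\|_\infty\le N\|Q\|_\infty$ for all $Q\in\mathcal V$, and such that for every $L$ some $Q\in\mathcal V$ satisfies $\|L-Q\|_\infty+\|\nabla L-\nabla Q\|_\infty\le1/n$.

**Lemma 4 (Bets).** Let $\omega=\mathrm{Est}_{t_0}$ under truthful reporting. For every linear functional $\Phi$ on $(\mathcal V,\|\cdot\|_\infty)$ there is a function $\psi$ such that
$$\mathbb E[\psi(\omega)Q(\theta)]=\Phi(Q)\ \text{ for all }Q\in\mathcal V,\qquad\mathbb E|\psi(\omega)|\le2\|\Phi\|,\qquad\|\psi\|_\infty\le CN^d\|\Phi\|.$$

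> **Mechanism 1: Private GLM mechanism against coalitions**
>
> 1. Collect the reports and clip the responses to obtain $\tilde y_1,\dots,\tilde y_n$.
> 2. With independent noise, compute $\bar\theta=\mathrm{Est}_{\varepsilon/2}$ and $\omega=\mathrm{Est}_{t_0}$.
> 3. For $a\in[d]$, draw an independent standard Laplace variable $\zeta_a$ and set $V_a=\mathbf 1\{t\sum_ig_a(x_i,\tilde y_i)+\zeta_a\ge1\}$.
> 4. Set the prices $\Pi_a=\psi_a(\omega)-V_a/(t\beta_a)$.
> 5. Publish $\bar\theta$ and pay $\pi_i=\pi_0+\Lambda\sum_ag_a(x_i,\tilde y_i)\Pi_a$, where $\pi_0=\kappa nH^d$ and $\Lambda=C\kappa$.

Here $\beta_a=\mathbb P(V_a=1)$, and $\psi_a$ is the function that Lemma 4 provides for
$$\Phi_a(Q)=t^{-1}\mathbb E[Q(\theta)\,|\,V_a=1]+2\langle u_a,\nabla Q(\theta_a)\rangle .$$
Both are computed in advance from the law of truthful reports. Note that $\|\Phi_a\|\le1/t+4N\le2/t$.

**Lemma 5 (Expected price).** We have $\beta_a\ge cH^{-d}$. Suppose that a coalition of size at most $k$ holds $D_K$ and reports $\hat y_K$, and that all other agents are truthful. Let $S_a=\sum_{j\in K}g_a(D_j)$ and $\hat S_a=\sum_{j\in K}g_a(x_j,\tilde y_j)$. Then
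$$\mathbb E[\Pi_a\,|\,D_K,\hat y_K]=L(\theta_a)(2S_a-\hat S_a)+O(N^{-4}).$$

**Theorem 3 (Privacy and accuracy).** Mechanism 1 is $\varepsilon$-JDP and $O(1/n+M^2/(n\varepsilon)^2)$-accurate.

**Theorem 4 (Truthfulness).** Mechanism 1 is $(k,\kappa/N^2)$-truthful. Moreover, suppose that a coalition of size at most $k$ has observed responses in $[-M,M]$, and put $\Delta=\sum_{j\in K}x_j(\tilde y_j-y_j)$. Given $D_K$, misreporting lowers its expected total payment by
$$\Lambda\Big(\sum_aL(\theta_a)\langle u_a,\Delta\rangle^2+O(N^{-3})\Big).\tag{2}$$
If $\Delta=0$, neither the law of its total payment nor the law of $\bar\theta$ changes. In the finite case the mechanism is $(k,0)$-truthful.

**Theorem 5 (Individual rationality and budget).** Every payment of Mechanism 1 is at least $\kappa$, and $\mathcal B\le2H^dn^2\kappa$.

### 5.3 Implementation for Some Specific Models

Let $F(\varepsilon)=\varepsilon^\alpha$, with $\alpha>0$ and $\tau$ fixed. For $r\in(0,1]$, let $\mathcal B^*_k(r)$ be the infimum of the budget over all $\varepsilon$ and all mechanisms that are $\varepsilon$-JDP, $(k,\kappa/2)$-truthful and $Cn^{-r}$-accurate. Here $C$ is a sufficiently large constant.

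**Corollary 1 (Linear, logistic and Poisson regression).** Under Assumption 1, for $C\log^{13}n\le k\le\log^{O(1)}n$,
$$\mathcal B_k^*(r)=\tilde\Theta\big(n^{2-\alpha+\alpha r/2}\big).$$
If $\alpha\le2$, every sequence of $\varepsilon$-JDP, $(2,\kappa/2)$-truthful and $o(1)$-accurate mechanisms has $\bar{\mathcal B}\to\infty$.

For the exponents used in earlier work, this gives the following.

| Privacy cost | Optimal budget, up to logarithms | The budget vanishes |
|---|---|---|
| $\varepsilon^2$ [4] | $n^{r}$ | never |
| $\varepsilon^3$ [20] | $n^{3r/2-1}$ | for $r<2/3$ |
| $\varepsilon^4$ [17] | $n^{2r-2}$ | for all $r<1$ |
| $\varepsilon^9$ [17] | $n^{9r/2-7}$ | for all $r\le1$ |

**Corollary 2 (Logistic regression with a categorical covariate).** Suppose that the responses are binary and $\mathcal X$ is a basis of $\mathbb R^d$. For every fixed $k\ge2$, we have $\mathcal B_k^*(r)=\Theta(n^{2-\alpha+\alpha r/2})$, with constants depending on $k$. The upper bound is attained with $\eta=0$. In particular, with the cost $\varepsilon^4$, squared error $O(1/n)$ costs $\Theta(1)$.

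**Remark.** In [17] the coefficients $c_i$ have exponential tails, and agents above the threshold may report anything. Suppose that this tail bound holds conditionally on $\theta$ and on the other agents' types. With $\tau$ a sufficiently large multiple of $\log n$, such an agent is present with probability at most $n^{-5}$. This changes expected payments by $O(\kappa/n^2)$, so Corollary 1 is unaffected.

**Remark.** Our setting is narrower than that of [17], since we assume bounded covariates with a known law and a regular prior. The mechanism relies on exact knowledge of that prior. Its strict incentives are proportional to $L(\theta_a)$, so they are weak for a coalition whose data make the points $\theta_a$ implausible. For constant $k$ and general designs, we do not know whether Theorem 2(b) can be raised to $\mathcal B=\Omega(n^2\kappa)$.

## A Supporting lemmas

Besides Hoeffding's inequality, we use four known facts.

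- **Billboard lemma [7].** Suppose that the public output is part of an $\varepsilon$-differentially private signal, and each payment is a function of this signal and the recipient's report. Then the mechanism is $\varepsilon$-JDP.
- **Kellogg's inequality [12].** A polynomial $Q$ of total degree $m$ satisfies $\|\nabla Q\|_\infty\le m^2\|Q\|_\infty$ on the unit ball.
- **Rio's inequality [18].** Martingale differences $d_i$ satisfy $\|\sum_id_i\|_{L^q}^2\le(q-1)\sum_i\|d_i\|_{L^q}^2$ for $q\ge2$.
- **Cauchy's estimate.** If $\Psi$ is holomorphic and bounded by $B$ on the complex ball of radius $R$ around $w$, then $|\nabla^\ell\Psi(w)[v_1,\dots,v_\ell]|/\ell!\le B\prod_{i\le\ell}(e\|v_i\|/R)$.

**Lemma 6 (Truncation).** The laws of $(\theta,D)$ in the original and truncated models differ negligibly in total variation. This remains true given $\theta$, given $x_K$, or given any $D_K$ with responses in $[-M,M]$. For each compact real interval, the function $A$ of the truncated model is holomorphic and bounded on a complex neighborhood of the interval, and $A''\ge c$ on the interval, uniformly in $n$.

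**Lemma 7 (Second-order remainder).** Let $W$ be a bounded function of independent variables $X_1,\dots,X_n$. Suppose that its mixed second differences in any two distinct coordinates are at most $b$ in absolute value. Then for $q\ge2$,
$$\Big\|W-\mathbb EW-\sum_i\big(\mathbb E[W|X_i]-\mathbb EW\big)\Big\|_{L^q}\le qnb.$$

**Lemma 8 (Cost of privacy; cf. [2]).** An $\varepsilon$-JDP and $\rho$-accurate mechanism has $\rho\ge c\min\{1,(n\varepsilon)^{-2}\}$.

## B Proofs of Supporting Lemmas

**Proof of Lemma 6.** For binary responses the two models coincide. Otherwise, for every fixed $b>0$, we have $\mathbb P_\theta(|y|>M\,|\,x)\le e^{-bM}\mathbb E_\theta[e^{b|y|}|x]\le C_bn^{-b}$. So truncation removes negligible mass from each conditional law and multiplies the rest by $1+n^{-\omega(1)}$. Taking products and applying Bayes' rule gives the statements about total variation.

By dominated convergence, the truncated moment generating functions converge to the entire function $e^A$, uniformly on compact subsets of $\mathbb C$. On the real line $e^A>0$, and $A''>0$ because $\nu$ is not a point mass. The last statement follows. ∎

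**Proof of Lemma 7.** Let $d_i=\mathbb E[W|X_{\le i}]-\mathbb E[W|X_{<i}]$. Then $\mathbb E[d_i|X_i]=\mathbb E[W|X_i]-\mathbb EW$. So the remainder is the sum of the martingale differences $d_i-\mathbb E[d_i|X_i]$.

Given $X_i$, the variable $d_i$ changes by at most $b$ when one coordinate of $X_{<i}$ changes. Rio's inequality for its Doob martingale gives $\|d_i-\mathbb E[d_i|X_i]\|_{L^q}^2\le qnb^2$. A second application of the inequality proves the lemma. ∎

**Proof of Lemma 8.** Replacing the law $P_\theta$ of one record by $P_{\theta'}$ changes the law of $\bar\theta$ by at most $(e^\varepsilon-1)\mathrm{TV}(P_\theta,P_{\theta'})\le C\varepsilon\|\theta-\theta'\|$ in total variation. Do this for all $n$ records, with $\|\theta-\theta'\|=c\min\{1,1/(n\varepsilon)\}$. The two laws of $\bar\theta$ are then within distance $1/2$, and Le Cam's two-point bound applies. ∎

## C Omitted Proofs

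**Proof of Lemma 1.**

*Step 1: an analytic target.* On a small fixed convex complex neighborhood of $\Theta$, the map $\mu$ is holomorphic and the Hermitian part of $I=\nabla\mu$ is at least $c$ times the identity. So $\mu$ is open and bi-Lipschitz there. Its inverse $\vartheta(w)$ is therefore holomorphic on the complex $r_0$-neighborhood $U$ of $\mu(\Theta)$, for a constant $r_0>0$. It has derivative $I^{-1}$ and is real for real $w$.

For records $z=(x,y)$ and $z'$, and with $\vartheta=\vartheta(w)$, define
$$\Psi_\pm(w;z,z')=p_\vartheta(y|x)\Big[1+s_\vartheta(z)^T\big(I(\vartheta)^{-1}s_\vartheta(z')\pm\delta\vartheta\big)\Big].$$
For every $w$, this function integrates to one over $y$. Fix $\theta$, put $w_0=\mu(\theta)$, and abbreviate $p_\theta=p_\theta(y|x)$. Since $|y|\le M$,
$$|\Psi_\pm|\le CM^2p_\theta\ \text{ if }\|w-w_0\|<r_0/M,\qquad|\Psi_\pm|\le e^{CM}p_\theta\ \text{ on }U.\tag{3}$$

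*Step 2: the forgery.* Let $m=\lceil\log n\rceil$, $b=\lceil\log^{12}n\rceil$ and $k_0=1+(m+2)b$. Split the peers $1,\dots,k_0-1$ into blocks $0,\dots,m+1$ of size $b$. Let $T_\ell$ be the mean of $x_jy_j$ over block $\ell$. Let $\tilde w$ be a point of $\mu(\Theta)$ nearest to $T_0$. Let $\Psi^*_\pm(w)$ be the mean of $\Psi_\pm(w;z_0,z_j)$ over block $m+1$. Put
$$\hat f_\pm=\sum_{\ell=0}^m\frac1{\ell!}\nabla^\ell\Psi^*_\pm(\tilde w)[T_1-\tilde w,\dots,T_\ell-\tilde w].$$
This function does not depend on $\theta$ and integrates to one over $y_0$. Let $f_\pm=\hat f_\pm$ if it is nonnegative for all $y_0\in[-M,M]$, and let $f_\pm=1$ otherwise.

Let $G$ be the event that $\|T_\ell-w_0\|\le\delta$ for $0\le\ell\le m$, and that the mean of $s_\theta$ over block $m+1$ has norm at most $\delta$. Since $b\delta^2/M^2\ge\log^2n$, Hoeffding's inequality gives $\mathbb P(G^c)\le e^{-c\log^2n}$. The same bound holds given any two records.

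On $G$ we have $\|\tilde w-w_0\|\le2\delta$ and $\|T_\ell-\tilde w\|\le3\delta$. By (3) and Cauchy's estimate, $|\hat f_\pm-\Psi^*_\pm(w_0)|\le CM^3\delta p_\theta$. Also $|\Psi^*_\pm(w_0)-p_\theta|\le CM\delta p_\theta$. Since $M^3\delta\to0$, we get $\hat f_\pm/p_\theta\in[1/2,2]$ and $f_\pm=\hat f_\pm$ on $G$.

Define $\varrho_\pm=\mathbf 1_G\hat f_\pm/p_\theta$. Its expectation over $Z_0$ is $\mathbf 1_G$, which proves (i).

*Step 3: conditional expectations.* The second bound in (3) shows that $|\hat f_\pm|/p_\theta\le e^{O(\log n\log\log n)}$ always. So, at a negligible cost, we may replace $G$ in (ii) and (iii) by the event $\|T_0-w_0\|\le\delta$. Condition on $Z_0=z$ and on a value of block $0$ in this event.

Let $\bar\Psi_\pm(w)=\mathbb E\Psi_\pm(w;z,Z')$ with $Z'\sim P_\theta$, and let $\mathcal T_\pm$ be its Taylor polynomial of degree $m$ at $\tilde w$. The blocks are independent, so $\mathbb E\hat f_\pm=\mathcal T_\pm(w_0)$. For any function satisfying (3), the Taylor remainder at $w_0$ and its gradient are at most $CmM^3(CM\delta)^mp_\theta$. This is a negligible multiple of $p_\theta$. Since $\bar\Psi_\pm(w_0)=p_\theta(1\pm\delta\langle\theta,s_\theta(z)\rangle)$, we obtain (ii).

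For (iii), drop the subscript $\pm$ to denote the average of the two versions. Consider the effect of also conditioning on $Z_j=z'=(x',y')$.

- If $j$ is in block $0$, the effect is negligible, since the computation above holds for every value of that block in the event.
- If $j$ is in block $m+1$, the function $\bar\Psi$ is replaced by $\bar\Psi+(\Psi(\cdot;z,z')-\bar\Psi)/b$. These $b$ indices together contribute $s_\theta(z)^TI(\theta)^{-1}s_\theta(z')$, up to a negligible error.
- If $j$ is in a block $\ell\in\{1,\dots,m\}$, the mean of $T_\ell$ moves by $(x'y'-w_0)/b$. By multilinearity, these indices together contribute $\nabla\mathcal T(w_0)^T(x'y'-w_0)/p_\theta$.

It remains to show that $\nabla\bar\Psi(w_0)=0$, since this makes the last contribution negligible. Let $\varphi(w)=p_{\vartheta(w)}(y|x)$. We have $\nabla\varphi=\varphi\,I^{-1}s_\vartheta(z)$ and $\mathbb Es_{\vartheta(w)}(Z')=w_0-w$. Hence $\bar\Psi(w)=\varphi(w)+\nabla\varphi(w)^T(w_0-w)$, whose gradient vanishes at $w_0$. ∎

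**Proof of Theorem 1.** We may assume that $\mathcal B<\infty$. By Lemma 6, passing to the truncated model changes each expected total payment by at most $n^{-\omega(1)}\mathcal B$. We work in that model.

*Step 1: two deviations.* Choose a uniformly random ordered tuple $(i_0,\dots,i_{k_0-1})$ of distinct agents. In the first deviation these agents form the coalition. Agent $i_0$ is silent and reports a draw from $f_-$, and the others are truthful. The second deviation uses $f_+$ instead, and the coalition also contains $k_0$ further random agents who are truthful.

Let $\Gamma$ be the sum of the two expected gains in payment. Definition 3 gives
$$\Gamma\le-2(\kappa-\eta)+n^{-\omega(1)}\mathcal B.\tag{4}$$
For fixed $\theta$, let $R_j$ be the average of $\varrho(D_{i_0},\dots,D_{i_{k_0-1}})$ over the tuples containing $j$. Let $R_j'$ be the average of $\varrho_+$ over the tuples not containing $j$.

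Given the tuple, the reports have density $f_\pm/p_\theta\ge\varrho_\pm$ with respect to $P_\theta^n$. Agent $j$ is in the tuple with probability $k_0/n$, and is one of the further agents with the same probability. Since payments are nonnegative,
$$\Gamma\ge\frac1n\sum_j\mathbb E[\pi_j(D)W_j],\qquad W_j=k_0(2R_j+R'_j-3).\tag{5}$$

*Step 2: linearization.* Let $i\ne j$. In a random tuple containing $j$, the agents $j$ and $i$ occupy any given pair of distinct positions with probability $1/(k_0(n-1))$. In a random tuple not containing $j$, we have $i=i_0$ with probability $1/(n-1)$. So Lemma 1 gives, up to negligible errors, $\mathbb E_\theta[W_j|D_j]=0$ and
$$\mathbb E_\theta[W_j\,|\,D_j,D_i]=\frac{\langle v_\theta(D_j),s_\theta(D_i)\rangle}{n-1},\qquad v_\theta(z):=4I(\theta)^{-1}s_\theta(z)+k_0\delta\,\theta.$$

Two given agents other than $j$ both lie in the tuple with probability $O(k_0^2/n^2)$. So the corresponding mixed differences of $W_j$ are $O(k_0^3/n^2)$. Apply Lemma 7 given $\theta$ and $D_j$, with $q=\log^2n$, and then Markov's inequality. Writing $p_\theta(D)=\prod_ip_\theta(y_i|x_i)$, we obtain
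$$W_j=\frac{\langle v_\theta(D_j),\nabla_\theta\log p_\theta(D)\rangle}{n-1}+\mathcal E_j,\tag{6}$$
where $\max_j|\mathcal E_j|\le Ck_0^3\log^2n/n$ except with negligible probability. The term $i=j$ of the score, which contributes $O(k_0M/n)$, has been absorbed into $\mathcal E_j$. We always have $|\mathcal E_j|\le n$. So the terms $\mathcal E_j$ contribute at most $Ck_0^3\log^2n\,\bar{\mathcal B}/n^2+n^{-\omega(1)}\mathcal B$ in absolute value to (5).

*Step 3: integration by parts.* For fixed $D$, and with $v_\theta=v_\theta(D_j)$, the divergence theorem gives
$$\int_\Theta\langle v_\theta,\nabla_\theta p_\theta(D)\rangle p(\theta)\,d\theta=\int_{\partial\Theta}\langle v_\theta,\theta\rangle p_\theta(D)p(\theta)\,dS-\int_\Theta\mathrm{div}(p\,v_\theta)\,p_\theta(D)\,d\theta.$$
On $\partial\Theta$ we have $\langle v_\theta,\theta\rangle\ge k_0\delta-CM\ge0$. By Assumption 1(c), $|\mathrm{div}(p\,v_\theta)|\le Ck_0\,p$ almost everywhere. So the left side is at least $-Ck_0\int p_\theta(D)p(\theta)\,d\theta$.

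Multiply by $\pi_j(D)\ge0$, integrate over $D$ and sum over $j$. The first term of (6) then contributes at least $-Ck_0\bar{\mathcal B}/n^2$ to (5). Comparing with (4) and using $k_0=O(\log^{13}n)$ proves the inequality. The two consequences follow, the first because $\bar{\mathcal B}\le\mathcal B$. ∎

**Proof of Theorem 2.** When $x_i=x_j$, consider the deviation in which $i$ is silent and both agents report $y_j$. Let $D^{i\leftarrow j}$ be the resulting profile.

(a) Fix $x^\circ\in\mathcal X$ and let $G=\{i:x_i=x^\circ\}$. Given all covariates $X$, the profiles $D^{i\leftarrow j}$ and $D^{j\leftarrow i}$ have the same law for $i,j\in G$. Summing Definition 3 over ordered pairs therefore gives
$$n(n-1)\,\mathcal F(\{x^\circ\})^2(\kappa-\eta)\le2\,\mathbb E\sum_{i\ne j\in G}\big(\pi_i(D)-\pi_i(D^{i\leftarrow j})\big).$$
Let $\partial_i$ be the difference between the payments of agent $i$ for the reports $1$ and $0$. It is a function of $X$ and $y_{-i}$, and the summand equals $\partial_i\,(y_i-y_j)$.

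Choose $v$ with $\langle v,x^\circ\rangle=1$ that is orthogonal to the other points of $\mathcal X$. Averaging over $y_i$ and summing over $j\in G\setminus\{i\}$ turns the summand into $-\partial_i\langle v,\nabla_\theta\log p_\theta(y_{-i}|X)\rangle$. By the divergence theorem, its expectation given $X$ is at most $C\int\mathbb E_\theta[|\partial_i|\,|X]\,\sigma(d\theta)$. Here $\sigma$ is the sum of volume on $\Theta$ and surface measure on $\partial\Theta$.

Both responses have probability at least $c$, so $\mathbb E_\theta[|\partial_i|\,|X]\le C\,\mathbb E_\theta[\pi_i|X]$. The sum over $i$ is therefore at most $C\mathcal B$.

(b) We may assume that $\bar{\mathcal B}<\infty$. Let $b_i(x)=\mathbb E[\pi_i(D)|x_i=x]$, and condition on $x_i=x_j=x$. Both under truth and under copying, the report of $i$ is a draw from $p_\theta(\cdot|x)$, independent of the outsiders given $\theta$. Replacing the record of $j$ by a fresh draw from $P_\theta$ thus makes the expected payment of $i$ equal to $b_i(x)$. By JDP, this replacement changes it by a factor of at most $e^\varepsilon$.

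The same holds with $i$ and $j$ exchanged. Hence $\kappa-\eta\le(e^\varepsilon-e^{-\varepsilon})(b_i(x)+b_j(x))$. Average over $x\sim\mathcal F$ and over all pairs. ∎

**Proof of Lemma 2.** Let $R=2\sqrt d\max_\Theta\|\mu\|$, and let $e_a$ be the standard basis. Choose $\theta_a$ to maximize $\|\mu(\theta)+Re_a\|$ over $\Theta$, and put $u_a=e_a+\mu(\theta_a)/R$. The matrix with rows $u_a$ is within $1/2$ of the identity in Frobenius norm, which gives the claims about $u_a$.

Expanding $\|\mu(\theta)+Re_a\|^2\le\|\mu(\theta_a)+Re_a\|^2$ gives $2Rh_a(\theta)\ge\|\mu(\theta)-\mu(\theta_a)\|^2$. Both bounds on $h_a$ now follow because $\mu$ is bi-Lipschitz. ∎

**Proof of Lemma 3.** The vector $\nabla\log L=\sum_{j\in K}s_\theta(D_j)$ has norm at most $CkM\le N$. So $L\ge\|L\|_\infty/e$ within distance $1/N$ of a maximizer, on a set of prior mass at least $cN^{-d}$. Since $\int Lp=1$, we get $\|L\|_\infty\le CN^d$.

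By Lemma 6, $L$ is holomorphic and bounded by $e^{CkM}$ on a fixed complex neighborhood of $[-1,1]^d$. Its tensor Chebyshev coefficients of total degree $\ell$ are therefore at most $e^{CkM-c\ell}$. Truncating the expansion at a degree $m=O(k\log n)$ approximates $L$ and $\nabla L$ with total error at most $1/n$. Let $\mathcal V$ be the polynomials of degree at most $m$. Kellogg's inequality and (1) give the bound on $\nabla Q$.

In the finite case, let $\mathcal V$ be the span of the finitely many possible functions $L$. This space does not depend on $n$, so the bound on $\nabla Q$ holds for a constant $N$. ∎

**Proof of Lemma 4.** Since $\mu$ is bi-Lipschitz, truthful reports satisfy
$$\|\mathrm{Est}_e-\theta\|\le\frac Cn\Big(\Big\|\sum_ix_iy_i-n\mu(\theta)\Big\|+\|\xi\|\Big).\tag{7}$$
Here $\|\xi\|$ is $2\tau_xM/e$ times a Gamma variable of shape $d$. Let $r_1=1/(16N)$. With $e=t_0$, Hoeffding's inequality and (1) give $\mathbb P_\theta(\|\omega-\theta\|>r_1)\le Ce^{-cN^2}$.

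For $\vartheta\in\Theta$, let $E_\vartheta=\{\|\omega-\vartheta\|\le2r_1\}$ and $\Phi_\vartheta(Q)=\mathbb E[Q(\theta)|E_\vartheta]$. Then $\mathbb P(E_\vartheta)\ge cN^{-d}$, and for $Q\in\mathcal V$,
$$|\Phi_\vartheta(Q)-Q(\vartheta)|\le\big(3r_1N+CN^de^{-cN^2}\big)\|Q\|_\infty\le\|Q\|_\infty/4.$$
So $\sup_\vartheta|\Phi_\vartheta(Q)|\ge\frac34\|Q\|_\infty$. By the separation theorem, the closed convex hull of the functionals $\pm\Phi_\vartheta$ contains the ball of radius $3/4$ in $\mathcal V^*$. As the dimension is finite, the convex hull itself contains the ball of radius $1/2$.

Thus $\Phi$ is a finite sum $\sum_\ell w_\ell\Phi_{\vartheta_\ell}$ with $\sum_\ell|w_\ell|\le2\|\Phi\|$. Take $\psi=\sum_\ell w_\ell\mathbf 1_{E_{\vartheta_\ell}}/\mathbb P(E_{\vartheta_\ell})$. ∎

**Proof of Lemma 5.** We drop the index $a$ except in $\theta_a$. We have $|g|\le CM$ and $|S|,|\hat S|\le N$. By (1), we may assume that $n\ge H^{d+8}$.

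*Step 1: the alarm given $\theta$.* Let $Z=t\sum_{j\notin K}g(D_j)$, so that $\mathbb E_\theta Z=-(n-|K|)\,t\,h(\theta)\le0$. By Hoeffding's inequality, the event $G=\{|Z-\mathbb E_\theta Z|\le1/2\}$ fails with probability at most $2\exp(-cn/(HM)^2)\le n^{-3}$. On $G$ we have $Z+t\hat S\le1$, so the alarm has probability exactly $\frac12e^{Z+t\hat S-1}$.

Let $\phi(\theta)=\mathbb E_\theta[\frac12e^{Z-1}\mathbf 1_G]$. It lies within constant factors of $e^{-Hh(\theta)}$. Given $\theta$ and the coalition's reports, the alarm probability is
$$\hat\chi(\theta)=\phi(\theta)e^{t\hat S}+O(n^{-3}).$$
Averaging this formula over records for $K$ drawn from $P_\theta$ gives the truthful alarm probability,
$$\chi(\theta)=\phi(\theta)\big(1-|K|\,t\,h(\theta)+O(t^2N^2)\big)+O(n^{-3}).$$
Consequently,
$$\hat\chi(\theta)=\chi(\theta)\big(1+t\hat S+O(tNh(\theta)+t^2N^2)\big)+O(n^{-3}).\tag{8}$$

*Step 2: the alarm under the posterior.* By Lemma 2, $h\le C/H$ on a set of prior mass at least $cH^{-d}$. Hence $\beta=\int\chi p\ge cH^{-d}$.

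Let $\lambda$ be the law of $\theta$ given $V=1$ under truthful reporting. It has density $\chi p/\beta$, so
$$\lambda(h>H^{-1/2})\le CH^d(e^{-\sqrt H}+n^{-3})\le CH^{-1/2}.$$
Therefore $\int h\,d\lambda\le CH^{-1/2}$, and Lemma 2 gives $\int\|\theta-\theta_a\|\,d\lambda\le CH^{-1/4}$. By Lemma 3, $|\int L\,d\lambda-L(\theta_a)|\le CN^{d+1}H^{-1/4}=CN^{-5}$.

Integrating (8) against the posterior $Lp$ now yields
$$\frac{\mathbb E[V|D_K,\hat y_K]}{t\beta}=\frac1t\int L\,d\lambda+L(\theta_a)\hat S+O\big(N^{-4}+N^{d+1}H^{-1/2}+tN^{d+2}+H^dn^{-2}\big).\tag{9}$$
The error is $O(N^{-4})$.

*Step 3: the bet.* The estimate $\omega$ is $t_0$-differentially private. So fixing the reports of $K$ changes its law given $\theta$ by a factor of at most $e^{kt_0}$. Since $\mathbb E|\psi(\omega)|\le4/t$ and $L\le CN^d$,
$$\mathbb E[\psi(\omega)|D_K,\hat y_K]=\mathbb E[\psi(\omega)L(\theta)]+O(kt_0N^d/t).$$
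On the right, $L$ is a fixed function and $(\theta,\omega)$ has its truthful law. The error is $O(N^{d+5}/H)$.

Replace $L$ by its approximation $Q\in\mathcal V$, apply Lemma 4, and replace $Q$ by $L$ again. This costs $O(1/(nt))=O(1/H)$. Since $\langle u_a,\nabla L(\theta_a)\rangle=L(\theta_a)S$, we obtain
$$\mathbb E[\psi(\omega)|D_K,\hat y_K]=\frac1t\int L\,d\lambda+2L(\theta_a)S+O(N^{-4}).$$
Subtracting (9) proves the lemma. ∎

**Proof of Theorem 3.** The sum $\sum_ix_i\tilde y_i$ has sensitivity $2\tau_xM$, so $\mathrm{Est}_e$ is $e$-differentially private. Each $V_a$ is $CMt$-differentially private. By composition and (1), the signal $(\bar\theta,\omega,V_1,\dots,V_d)$ has privacy level $\varepsilon/2+t_0+CMt\le\varepsilon$. The billboard lemma gives JDP. Accuracy follows by taking second moments in (7) and applying Lemma 6. ∎

**Proof of Theorem 5.** Lemmas 4 and 5 give $|\Pi_a|\le C(N^d+H^d)/t\le CnH^{d-1}$. So $|\pi_i-\pi_0|\le C\kappa MnH^{d-1}\le\pi_0/2$. Both claims follow. ∎

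**Proof of Theorem 4.** The coalition receives $|K|\pi_0+\Lambda\sum_a\hat S_a\Pi_a$ in total. This amount and $\bar\theta$ depend on its reported responses only through $\sum_{j\in K}x_j\tilde y_j$. This proves the claim for $\Delta=0$.

By Lemma 5, its expected total in the truncated model, given $D_K$, is
$$|K|\pi_0+\Lambda\sum_aL(\theta_a)\big(S_a^2-(\hat S_a-S_a)^2\big)+O(\Lambda N^{-3}).$$
Since $\hat S_a-S_a=\langle u_a,\Delta\rangle$, this proves (2) in that model.

Now fix $x_K$ and a deviation with silent set $J$. As a function of $y_K$, the number $L(\theta_a)$ is the ratio of the density of $y_K$ under $\theta_a$ to its marginal density. Under $\theta_a$, the responses $y_j$ with $j\in J$ are independent of each other, of $y_{K\setminus J}$ and of the reports. Hence
$$\sum_a\mathbb E\big[L(\theta_a)\langle u_a,\Delta\rangle^2\,\big|\,x_K\big]=\sum_a\mathbb E_{\theta_a}\big[\langle u_a,\Delta\rangle^2\,\big|\,x_K\big]\ge\sum_{j\in J}\sum_a\langle u_a,x_j\rangle^2A''(\langle x_j,\theta_a\rangle)\ge c|J|.$$
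The last step uses Lemma 2 and $\min_{\mathcal X}\|x\|>0$. With $\Lambda=2\kappa/c$, the deviation loses at least $2\kappa|J|-O(\kappa N^{-3})$ in expected payment.

By Theorem 5, $\mathcal B\le n^3\kappa$. So by Lemma 6, returning to the original model changes these expectations by at most $\kappa/n$. This proves (2) and $(k,\kappa/N^2)$-truthfulness.

In the finite case there are finitely many pairs $(D_K,\hat y_K)$ up to relabeling. So whenever $\Delta\ne0$, the sum in (2) is at least a positive constant that does not depend on $N$. For large $N$, the error in (2) is then at most half of this sum. When $\Delta=0$ the loss is exactly zero. The expected loss is therefore at least $\kappa|J|$, and the mechanism is $(k,0)$-truthful. ∎

**Proof of Corollary 1.** By Lemma 8, accuracy $Cn^{-r}$ forces $\varepsilon\ge cn^{r/2-1}$. Theorem 1 then gives $\mathcal B=\tilde\Omega(n^2\varepsilon^\alpha)=\tilde\Omega(n^{2-\alpha+\alpha r/2})$.

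For the upper bound, run Mechanism 1 with $\varepsilon=Mn^{r/2-1}$ and $N=C(k\log n)^2$. Condition (1) holds, and Theorems 3–5 apply.

If the error is $o(1)$, Lemma 8 gives $n\varepsilon\to\infty$. For $\alpha\le2$, Theorem 2(b) then gives $\bar{\mathcal B}\ge cn\varepsilon^{\alpha-1}\ge cn\varepsilon\to\infty$. ∎

**Proof of Corollary 2.** The lower bound follows from Lemma 8 and Theorem 2(a). For the upper bound, run Mechanism 1 in the finite case with $\varepsilon=n^{r/2-1}$. There $M=1$ and $H$ is a constant, so Theorems 3–5 give accuracy $O(n^{-r})$, slack $\eta=0$ and budget $O(n^2\varepsilon^\alpha)$. ∎
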